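# Ergodic Theorems for the Correlation Integral: Exact Criteria for Uniform Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical correlation integral $C_n(r)$ of an ergodic system is the fraction of pairs, among $n$ successive observations, that lie within distance $r$. Serinko proved that in $\mathbb R^d$ with the max metric it converges almost surely, uniformly in $r$, to the correlation integral $C(r)$ of the marginal law $\mu$. He left open the case of a separable metric space. We settle this question. For every $\mu$ on a complete separable metric space, we find the largest value of $\limsup_n\sup_r|C_n(r)-C(r)|$ that can occur almost surely. This value is attained by the generic observable with law $\mu$ on every invertible ergodic system over a nonatomic standard probability space. We then prove that uniform convergence holds for all ergodic systems on a complete separable space exactly when no single distance continuously encodes disjointness of sets of integers. It holds in $c_0$ and for every norm on the plane. It fails in $\ell^p$ for $1\le p<\infty$, and for a smooth diffeomorphism of $\mathbb R^3$ with a suitable smooth norm.

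**Keywords:** *Glivenko–Cantelli theorem, correlation integral, U-statistics, measurable rectangles, set disjointness, dynamical systems.*

**Short Title:** *Uniform Convergence of the Correlation Integral*

# 1 Introduction

Let $\mu$ be a Borel probability measure on a separable metric space $(X,\rho)$, and write $\mu^k$ for its $k$-fold product. For $r\ge0$ define closed subsets of $X\times X$ by
$$S_r=\{\rho\le r\},\qquad L_r=\{\rho\ge r\},\qquad E_r=\{\rho=r\}.$$
The *Grassberger–Procaccia correlation integral* [6] of $\mu$ is $C(r)=\mu^2(S_r)$.

Let $T$ be an ergodic measure preserving transformation of a probability space $(\Omega,\mathcal F,m)$. A measurable map $h:\Omega\to X$ with law $\mu$ will be called an *ergodic observable*. Its *empirical correlation integral* is
$$C_n(r)=\mu_n^2(S_r),\qquad\text{where}\quad \mu_n(A)=\frac1n\#\{0\le k<n: h(T^k\omega)\in A\}.\tag{1}$$
When $(\Omega,m)=(X,\mu)$ and $h$ is the identity, we speak of an *ergodic system on* $X$. Serinko [13] proved that
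$$\lim_{n\to\infty}\sup_r|C_n(r)-C(r)|=0\qquad\text{a.s.}\tag{2}$$
when $X=\mathbb R^d$ with the max metric. He left open whether (2) holds in every separable metric space.

The answer depends on the following quantity. A *rectangle* is a product $A\times B$ of Borel sets. The *defect* of a closed set $F\subset X\times X$ is
$$\delta(F)=\mu^2(F)-\sup\{\mu^2(W): W\subset F\text{ is a finite union of rectangles}\}.$$
Put
$$\Delta(\mu)=\sup_{r\ge0}\max\{\delta(S_r),\delta(L_r)\}.$$
Our main theorem identifies $\Delta(\mu)$ as the exact worst-case error in (2).

**Theorem 1** *Let $(X,\rho)$ be separable.*

1. *Every ergodic observable with law $\mu$ satisfies, almost surely,*
$$C(r)-\delta(S_r)\le\liminf_n C_n(r)\le\limsup_n C_n(r)\le C(r)\quad\text{for all }r\ge 0,\tag{3}$$
$$\limsup_n\sup_r|C_n(r)-C(r)|\le\Delta(\mu).\tag{4}$$

2. *Suppose that $X$ is complete and that $T$ is an invertible ergodic transformation of a nonatomic standard probability space. Give the observables with law $\mu$ the topology of convergence in measure. For a residual set of them, almost surely, the first inequality in (3) is an equality for all $r$, and (4) is an equality. If $\mu$ is nonatomic, these equalities also hold for some ergodic system on $X$ that preserves $\mu$ and is isomorphic to $T$.*

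3. *$\Delta(\mu)=0$ if and only if $\delta(E_r)=0$ for every $r$.*

Thus, in a complete separable space, (2) holds for all ergodic observables with law $\mu$ exactly when each $E_r$ is, up to a null set, a countable union of rectangles contained in it. Part 2 applies to Bernoulli shifts as well as to rotations.

The second theorem removes the measure from the criterion. Identify the Cantor set $\mathcal C=\{0,1\}^{\mathbb N}$ with the family of subsets of $\mathbb N=\{1,2,\dots\}$. Say that the distance $r$ *encodes disjointness* if there are continuous maps $f,g:\mathcal C\to X$ such that
$$\rho(f(s),g(t))=r\iff s\cap t=\emptyset.\tag{5}$$

**Theorem 2** *For a complete separable metric space $(X,\rho)$ the following are equivalent.*

(a) *Every ergodic observable with values in $X$ satisfies (2).*

(b) *Every ergodic system on $X$ satisfies (2).*

(c) *No distance encodes disjointness.*

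Both outcomes occur in familiar spaces, and the max metric in [13] cannot be replaced by an arbitrary norm.

**Theorem 3**

1. *Every ergodic observable with values in $c_0$, or in $\mathbb R^2$ with any norm, satisfies (2).*

2. *Let $d\ge3$ and $\epsilon>0$. There are a strictly convex norm on $\mathbb R^d$ that is $C^\infty$ off the origin, a $C^\infty$ diffeomorphism of $\mathbb R^d$, and an ergodic invariant measure on a smooth closed curve, such that every orbit on the curve satisfies*
$$\limsup_n C_n(1)\le C(1)-\tfrac12+\epsilon.$$

3. *For $1\le p<\infty$, (2) fails for some ergodic system on $\ell^p$. For each $\epsilon>0$ there are a measurable ergodic system on a compact subset of $\ell^2$ and a radius $r$ with $C(r)\ge1-\epsilon$ and $\liminf_n C_n(r)\le\epsilon$ a.s.*

Convergence at the continuity points of $C$ goes back to Pesin [12] and Aaronson *et al.* [1]; see also [13, 10, 7]. Dehling, Giraudo and Volný [4] and Giraudo [5] treat bounded, almost everywhere continuous kernels on separable spaces. These results give (2) when $C$ is continuous, but they do not apply at a jump of $C$.

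Serinko handles the jumps by proving that $\mu_n\to\mu$ uniformly over balls. His argument extends to other metrics through the theorem of Adams and Nobel [2] on Vapnik–Chervonenkis classes, which covers the Euclidean metric. It extends further through van Handel's characterization [14] of separable universal Glivenko–Cantelli classes. Uniformity over balls is not necessary for (2), however: it fails in $c_0$ even for independent observations (Remark 1). In the negative direction, [1, Example 4.1] and [4] give bounded measurable kernels for which the ergodic theorem for $U$-statistics fails. We know of no earlier necessary and sufficient condition for (2).

Several ideas below come from earlier work. Part 1 of Theorem 1 is a one-sided form of the approximation by product functions in [1]; the new content of that theorem is the converse in part 2. Approximation by rectangles is studied systematically in [15], and Lemma 5 is related to the marginal problems of [9]. The form of Theorem 2 is modelled on [14]. The measure in Lemma 2 is an infinite analogue of the product distribution used for disjointness in [3]. Example 3 combines the paraboloid construction of Naszódi and Taschuk [11] with the observation, used in [1, 4], that pairs of points on a common orbit can form a null set.

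Section 2 proves Theorem 3, taking Theorems 1 and 2 as given, and treats the dimension estimators. Section 3 proves Theorems 1 and 2; from Section 2 it uses only Lemmas 1 and 2. A coupling lemma is proved in the appendix.

# 2 Ergodic Theorems for Normed Spaces and for the Estimators

Call a Borel set $G\subset X\times X$ *tiled* if it contains a countable union of rectangles of measure $\mu^2(G)$. A closed set is tiled exactly when its defect is zero.

**Lemma 1** *Countable unions and finite intersections of tiled sets are tiled. Open sets and the diagonal are tiled. If $\ell:X\to\mathbb R$ is continuous and $a\le b$, then $\{(x,y):a\le\ell(x)-\ell(y)\le b\}$ is tiled.*

**Proof:** The first claim holds because an intersection of two rectangles is a rectangle. By separability, an open set is a countable union of rectangles. By Fubini's theorem, the diagonal is covered up to a null set by the squares of the atoms of $\mu$. Likewise $\{\ell(x)-\ell(y)=c\}$ is covered up to a null set by the rectangles $\{\ell=u\}\times\{\ell=u-c\}$, where $u$ runs over the atoms of $\mu\ell^{-1}$. The last set in the lemma is the union of two such sets and an open set. ∎

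The basic closed set that is not tiled is $D=\{(s,t)\in\mathcal C\times\mathcal C:s\cap t=\emptyset\}$.

**Lemma 2** *Let $0<\eta\le1/2$, and let $\lambda$ be the law of a random set that contains each $k\in\mathbb N$ independently with probability $p_k=\eta/k$. Then $\lambda$ is nonatomic, $\lambda^2(D)\ge1-2\eta^2$, and every rectangle contained in $D$ is $\lambda^2$-null.*

**Proof:** Each point has mass at most $\prod_k(1-p_k)=0$. Also $\lambda^2(D)=\prod_k(1-p_k^2)\ge1-2\eta^2$. Suppose $A\times B\subset D$, and let $a=\bigcup_{s\in A}s$. Members of $A$ avoid $\mathbb N\setminus a$, and members of $B$ avoid $a$. Hence
$$\lambda(A)\lambda(B)\le\prod_{k\notin a}(1-p_k)\prod_{k\in a}(1-p_k)=0.\qquad∎$$

*Example 1.* THE SPACE $c_0$. Fix $\mu$ and $r>0$, and put $K_N=\{x:|x_k|\le r/4\text{ for all }k>N\}$. These sets increase to $c_0$, and
$$E_r=\bigcup_N\Big[(K_N\times K_N)\cap\bigcap_{k\le N}\{|x_k-y_k|\le r\}\cap\bigcup_{k\le N}\{|x_k-y_k|=r\}\Big].$$
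By Lemma 1, $E_r$ is tiled, and so is $E_0$. Theorem 1 gives (2). This contains Serinko's theorem, since $\mathbb R^d$ with the max metric is a subspace of $c_0$.

**Remark 1** Let $x=(2^{-k}s_k)_{k\ge1}\in c_0$, where the $s_k$ are independent fair bits. The closed unit ball centred at $(1+2^{-k-1})e_k$ contains $x$ exactly when $s_k=1$. Almost surely, any $n$ independent copies of $x$ all lie in one of these balls, although each ball has measure $1/2$. So $\mu_n$ does not converge uniformly over the unit balls.

*Example 2.* NORMED PLANES. By scaling, it is enough to show that $E_1$ is tiled for every $\mu$. The unit circle is the union of the set $\Gamma$ of extreme points of the unit disc and countably many closed segments. For a segment $I$, suitable linear coordinates give
$$\{x-y\in I\}=\{x_1-y_1=c\}\cap\{a\le x_2-y_2\le b\},$$
which is tiled by Lemma 1.

It remains to treat $G=\{x-y\in\Gamma\}$. The part of $G$ where $x$ or $y$ is an atom of $\mu$ is a countable union of rectangles. We show that the rest is null.

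For $v\ne0$ there are at most two points $u$ with $u,u+v\in\Gamma$. Suppose there were three. Each chord $[u,u+v]$ has extreme endpoints, so it is the whole intersection of its line with the disc. The three chords therefore lie on distinct parallel lines. The middle line cuts the parallelogram spanned by the outer chords in a segment of the same length as the middle chord, so this segment is the middle chord. Its endpoints are then not extreme, a contradiction.

Consequently two distinct sections $x-\Gamma$ of $G$ share at most two points. If $\mu_c$ is the nonatomic part of $\mu$, only countably many sections can have positive $\mu_c$-measure. Hence $(\mu_c\times\mu_c)(G)=0$. With Example 1, this proves part 1 of Theorem 3.

*Example 3.* A SMOOTH NORM IN DIMENSION $d\ge3$. Fix an irrational $\alpha$ and $0<\eta<1/4$, and let $I=[\eta,\frac12-\eta]$. Choose an open set $O\subset\mathbb T=\mathbb R/\mathbb Z$ that contains $\mathbb Z\alpha$ and has Lebesgue measure less than $\eta$. Choose a smooth $\chi\ge0$ on $\mathbb T$ with $\{\chi>0\}=O$. Choose a smooth $\beta\ge0$, compactly supported in $(0,\frac12)^2$ and positive on $I\times I$. Put
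$$\varphi_0(u,v)=\beta(u,v)\chi(u-v-\tfrac12),\qquad\varphi(u,v)=\varphi_0(u,v)+\varphi_0(-u,-v).$$
Let $\psi$ be the convolution of $|z|$ with a smooth even probability density that is supported in $[-\frac12,\frac12]$ and positive near $0$. Then $\psi$ is smooth, even, convex and strictly increasing on $[0,\infty)$, and $\psi(z)=|z|$ for $|z|\ge\frac12$.

Take $\tau>0$ so small that $u^2+v^2+\tau\varphi(u,v)$ has positive definite Hessian everywhere, and set
$$\Phi(u,v,z,w)=u^2+v^2+\tau\varphi(u,v)+\psi(z)+|w|^2,\qquad w\in\mathbb R^{d-3}.$$
This function is smooth, even, convex and coercive, and $\Phi(0)<1$. So $\{\Phi\le1\}$ is the unit ball of a norm, with unit sphere $\{\Phi=1\}$. On the sphere $\langle\nabla\Phi(p),p\rangle\ge1-\Phi(0)>0$, so the norm is smooth off the origin. Along a segment in the sphere, $(u,v,w)$ would be constant, and then so would $\psi(z)$. Hence the norm is strictly convex.

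Let $\gamma:\mathbb T\to\mathbb R^3\subset\mathbb R^d$ be a smooth embedding that extends the two disjoint arcs
$$\gamma(u)=(u,0,1-u^2),\qquad\gamma(v+\tfrac12)=(0,-v,v^2),\qquad u,v\in I.$$
Extend the velocity of $\gamma$ to a smooth compactly supported vector field, and let $T$ be its time-$\alpha$ map. Then $T\gamma(\theta)=\gamma(\theta+\alpha)$. The image $\mu$ of Lebesgue measure under $\gamma$ is invariant and ergodic.

For $u,v\in I$ we have $\gamma(u)-\gamma(v+\frac12)=(u,v,1-u^2-v^2)$, and the third coordinate is at least $\frac12$. Therefore
$$\Phi\big(\gamma(u)-\gamma(v+\tfrac12)\big)=1+\tau\varphi_0(u,v).\tag{6}$$
So the two points are at distance greater than $1$ if $u-(v+\frac12)\in O$, and at distance exactly $1$ otherwise.

Let $F=(\gamma\times\gamma)^{-1}S_1$. Let $U\subset\mathbb T^2$ be the union of the interior of $I\times(I+\frac12)$ and its reflection in the diagonal. Two points of one orbit of the rotation differ by an element of $O$. By (6), such a pair never lies in $F\cap U$. Every orbit is equidistributed and $F\setminus U$ is closed, so the portmanteau theorem gives
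$$\limsup_nC_n(1)\le\operatorname{Leb}(F\setminus U)=C(1)-\operatorname{Leb}(F\cap U).$$
By (6) again,
$$\operatorname{Leb}(F\cap U)\ge2\big[(\tfrac12-2\eta)^2-\tfrac\eta2\big]\ge\tfrac12-5\eta.$$
This proves part 2 of Theorem 3.

*Example 4.* THE SPACES $\ell^p$. Put $f(s)_k=2^{-k}\cdot2s_k$ and $g(t)_k=2^{-k}(1-2t_k)$. These maps are continuous, and
$$\|f(s)-g(t)\|_p^p=\sum_k2^{-kp}\big(1+(3^p-1)s_kt_k\big).$$
So (5) holds with $r^p=\sum_k2^{-kp}$, and Theorem 2 shows that (2) fails for some ergodic system.

For $p=2$, take $M\ge2$. Let $e_1,\dots,e_M$ be the standard basis of $\mathbb R^M$, and let $v_1,\dots,v_M\in\mathbb R^M$ be unit vectors with pairwise inner products $-1/(M-1)$. Define continuous injections of $\mathcal C$ into $\ell^2(\mathbb N;\mathbb R^{2M})\cong\ell^2$ by
$$z_i(s)=\Big(2^{-k}\big(s_kv_i,\,(1-s_k)e_i\big)\Big)_{k\ge1}.$$
For $i\ne j$,
$$\|z_i(s)-z_j(t)\|^2=\frac23+\frac2{M-1}\sum_k4^{-k}s_kt_k.$$
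Let $r=\sqrt{2/3}$ and $\mu=M^{-1}\sum_i\lambda z_i^{-1}$, with $\lambda$ as in Lemma 2. This measure is nonatomic and has compact support. For $i\ne j$, the map $z_i\times z_j$ pulls $S_r$ back to $D$. It therefore pulls every rectangle in $S_r$ back to a null set, and
$$\delta(S_r)\ge(1-1/M)(1-2\eta^2).$$
This exceeds $1-\epsilon$ for suitable $M$ and $\eta$. Part 2 of Theorem 1 now completes the proof of Theorem 3.

*Example 5.* THE ESTIMATORS. For $p,r'>0$, the moment estimator in [13] is $pM_n/(1-M_n)$, where
$$M_n=\frac1{C_n(r')}\int_{[0,r']}(r/r')^p\,dC_n(r)=1-\frac1{C_n(r')}\int\max\{0,1-(r/r')^p\}\,dC_n(r).$$
By (3), $C_n$ converges weakly to $C$ almost surely; indeed $\delta(S_r)=0$ at continuity points of $C$, by (7) below. So the last integral converges to its population value. That value is positive, since some ball of radius $r'/3$ has positive measure. Hence the estimator converges to its population value exactly when $C_n(r')\to C(r')$. For complete $X$, this happens almost surely for all ergodic observables with law $\mu$ if and only if $\delta(S_{r'})=0$.

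Similarly, the least squares slope of $\log C_n$ against $\log r$ at distinct radii $r_1,\dots,r_k>0$, $k\ge2$, converges almost surely to its population value whenever all $\delta(S_{r_i})$ vanish.

**Remark 2** If (5) holds, the spheres of radius $r$ shatter $\{g(\{1\}),\dots,g(\{k\})\}$ for every $k$. So (2) holds in any complete separable space whose spheres of each fixed radius form a Vapnik–Chervonenkis class. Euclidean space is an example.

# 3 The Proofs

Let $F\subset X\times X$ be closed. Taking the union of a maximizing sequence in the definition of $\delta(F)$, we obtain a countable union of rectangles $F^\circ\subset F$ with
$$\mu^2(F\setminus F^\circ)=\delta(F).$$
No countable union of rectangles in $F$ has larger measure. If $F$ is symmetric, we take $F^\circ$ symmetric.

**Lemma 3** *A rectangle contained in $F$ up to a null set is contained in $F^\circ$ up to a null set.*

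**Proof:** Let $A\times B$ be the rectangle. Let $A'$ consist of the points of $A$ all of whose neighbourhoods meet $A$ in positive measure, and define $B'$ likewise. By separability, $A\setminus A'$ and $B\setminus B'$ are null. Every neighbourhood of a point of $A'\times B'$ meets $A\times B$ in positive measure, and so meets $F$. Since $F$ is closed, $A'\times B'\subset F$. The maximality of $F^\circ$ finishes the proof. ∎

The next lemma drives both converse arguments. It allows one pair in a configuration to be moved out of $F$ while all the other constraints are kept.

**Lemma 4** *Let $A_i\subset X$ and $G_{ij}\subset X\times X$ be Borel sets, and suppose that*
$$Y=\{x\in A_1\times\dots\times A_n:(x_i,x_j)\in G_{ij}\text{ for all }i<j\}$$
*has positive $\mu^n$-measure. If $G_{kl}\cap F^\circ=\emptyset$ for some $k<l$, then the set $Y'$ obtained by replacing $G_{kl}$ with the complement of $F$ also has positive measure.*

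**Proof:** Fix all coordinates except $x_k$ and $x_l$. Each condition other than the one on $(x_k,x_l)$ involves at most one of these two variables. Together these conditions therefore define a rectangle $Q$, possibly empty. The sections of $Y$ and $Y'$ are $Q\cap G_{kl}$ and $Q\setminus F$. If the second is null, then $Q\subset F^\circ$ up to a null set by Lemma 3, so the first is null too. Fubini's theorem gives the result. ∎

The following consequence is proved in the appendix.

**Lemma 5** *Let $A_1,\dots,A_n$ be Borel sets of positive measure, let $\nu_i=\mu(\cdot\,|A_i)$, and let $\eta>0$. There is a probability measure $\pi$ on $X^n$ with marginals $\nu_1,\dots,\nu_n$ such that*
$$\pi\{(x_i,x_j)\in F\}\le(\nu_i\times\nu_j)(F^\circ)+\eta\qquad\text{for all }i<j.$$

**Proof of Theorem 1, part 3:**
Each of $S_r$ and $L_r$ is the union of $E_r$ and an open set. Also $S_r^\circ\cap L_r^\circ$ is a countable union of rectangles in $E_r$. Hence
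$$\max\{\delta(S_r),\delta(L_r)\}\le\delta(E_r)\le\min\{\delta(S_r)+\delta(L_r),\ \mu^2(E_r)\}.\tag{7}$$
This proves part 3. It also shows that these defects vanish outside the countable set $J=\{r:\mu^2(E_r)>0\}$. ∎

**Proof of Theorem 1, part 1:**
Let $\mathcal A$ be the countable algebra generated by a countable base of $X$ and by the sides of the rectangles that form $S_r^\circ$ and $L_r^\circ$, $r\in J$. By the pointwise ergodic theorem, almost surely $\mu_n(A)\to\mu(A)$ for all $A\in\mathcal A$. Fix such an $\omega$.

A finite union $W$ of rectangles with sides in $\mathcal A$ is a finite disjoint union of such rectangles, so $\mu_n^2(W)\to\mu^2(W)$. For a countable union it follows that
$$\liminf_n\mu_n^2(W)\ge\mu^2(W).$$
This applies to every open set, and to $S_r^\circ$ and $L_r^\circ$ for $r\in J$. For $r\notin J$, the sets $S_r$ and $L_r$ contain open sets of the same measure. Therefore
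$$\liminf_n\mu_n^2(F)\ge\mu^2(F)-\delta(F)\qquad\text{for }F=S_r,\,L_r\text{ and all }r.\tag{8}$$
The open set $\{\rho>r\}$ gives $\limsup_nC_n(r)\le C(r)$. This proves (3).

Since $\mu_n^2(L_r)=1-C_n(r^-)$, inequality (8) also gives
$$\limsup_nC_n(r^-)\le C(r^-)+\delta(L_r).$$
Given $\epsilon>0$, choose $0=r_0<\dots<r_k<r_{k+1}=\infty$ with $C(r_{j+1}^-)-C(r_j)\le\epsilon$, where $C(\infty^-)=C_n(\infty^-)=1$. For $r_j\le r<r_{j+1}$,
$$C_n(r_j)-C(r_j)-\epsilon\le C_n(r)-C(r)\le C_n(r_{j+1}^-)-C(r_{j+1}^-)+\epsilon.$$
Letting $n\to\infty$ and then $\epsilon\to0$ proves (4). ∎

**Proof of Theorem 1, part 2:**
We use two standard facts. First, every Borel probability measure on a complete separable metric space is the law of a map defined on any given nonatomic probability space. Second, Rokhlin's lemma [8] gives, for every $M$ and $\eta>0$, a set $B$ such that $B,TB,\dots,T^{M-1}B$ are disjoint and their union has measure greater than $1-\eta$.

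Let $H$ be the set of observables with law $\mu$, identified when equal almost everywhere. It is a nonempty complete metric space under
$$d(h,h')=\int\min\{1,\rho(h,h')\}\,dm.$$
Fix a closed symmetric set $F$ and put
$$e_n(h)=\int\mu_n^2(F)\,dm=\frac1{n^2}\sum_{0\le i,j<n}m\{(h\circ T^i,h\circ T^j)\in F\}.$$
By the portmanteau theorem, $e_n$ is upper semicontinuous on $H$. So for each $N$ and $\epsilon>0$ the set
$$H(F,N,\epsilon)=\bigcup_{n\ge N}\{h:e_n(h)<\mu^2(F^\circ)+\epsilon\}$$
is open. We show that it is dense.

Fix $h\in H$ and $0<\eta<\epsilon/5$. Choose a finite Borel partition $\mathcal P$ of $X$ whose cells of diameter at most $\eta$ have total measure at least $1-\eta$. Null cells will be ignored. Let $A(\omega)$ be the cell containing $h(\omega)$. Any $h'\in H$ with $h'(\omega)\in A(\omega)$ a.s. satisfies $d(h,h')\le2\eta$.

For cells $A,A'$ put
$$w(A,A')=\frac{\mu^2(F^\circ\cap(A\times A'))}{\mu(A)\mu(A')}.$$
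With $\mu_n$ formed from $h$, the ergodic theorem and bounded convergence give
$$\frac1{n^2}\sum_{0\le i,j<n}\int w\big(A(T^i\omega),A(T^j\omega)\big)\,dm=\int\sum_{A,A'}w(A,A')\mu_n(A)\mu_n(A')\,dm\longrightarrow\mu^2(F^\circ).\tag{9}$$
Fix $n\ge\max\{N,1/\eta\}$ for which the left side is less than $\mu^2(F^\circ)+\eta$.

Take a Rokhlin tower of height $M\ge n/\eta$ and measure greater than $1-\eta$. Split its base into finitely many pieces on which the name $(A(T^i\omega))_{0\le i<M}$ is constant. Consider a piece of positive measure, with name $(A_0,\dots,A_{M-1})$. Lemma 5 gives a law $\pi$ on $X^M$ with marginals $\mu(\cdot\,|A_i)$ and
$$\pi\{(x_i,x_j)\in F\}\le w(A_i,A_j)+\eta,\qquad i<j.$$
Choose a map $(Z_0,\dots,Z_{M-1})$ on the piece that has law $\pi$ under the normalized measure, and put $h'(T^i\omega)=Z_i(\omega)$. On the part of $h^{-1}A$ outside the tower, let $h'$ be any map with conditional law $\mu(\cdot\,|A)$.

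For every cell $A$, the conditional law of $h'$ on $h^{-1}A$ is now $\mu(\cdot\,|A)$. Hence $h'\in H$ and $d(h,h')\le2\eta$.

Let $1\le k<n$. The complement of the tower and its top $k$ levels have total measure at most $2\eta$. On the other levels, $\omega$ and $T^k\omega$ lie above the same base point, so the bound for $\pi$ applies. Thus
$$m\{(h',h'\circ T^k)\in F\}\le\int w\big(A(\omega),A(T^k\omega)\big)\,dm+3\eta.$$
The terms $i=j$ contribute at most $1/n\le\eta$ to $e_n(h')$. By stationarity, symmetry and the choice of $n$ in (9), we get $e_n(h')<\mu^2(F^\circ)+5\eta$. This proves density.

By Baire's theorem, a residual set of $h$ satisfies $\liminf_ne_n(h)\le\mu^2(F^\circ)$ for all of the countably many sets $F=S_r,L_r$ with $r\in J$. For such $h$, Fatou's lemma gives
$$\int\liminf_n\mu_n^2(F)\,dm\le\mu^2(F^\circ)=\mu^2(F)-\delta(F).$$
So (8) is almost surely an equality for these $F$. For $r\notin J$, the first inequality in (3) is already an equality, by (3) and (7). Finally,
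$$\sup_r|C_n(r)-C(r)|\ge|\mu_n^2(F)-\mu^2(F)|$$
for each of these $F$. Hence (4) is an equality.

Suppose now that $\mu$ is nonatomic. It suffices to show that the isomorphisms mod $0$ from $(\Omega,m)$ to $(X,\mu)$ are residual in $H$. For an isomorphism $h$ in the residual set above, $hTh^{-1}$ is then the required system on $X$.

Let $(D_k)$ be dense in the measure algebra of $\Omega$. For $k,l\ge1$, consider the set of $h\in H$ such that
$$\int|1_{D_k}-\phi\circ h|\,dm<1/l\quad\text{for some bounded continuous }\phi:X\to\mathbb R.$$
This set is open. The intersection of all these sets consists of the $h$ that generate $\mathcal F$ mod $0$. Since both spaces are standard, these are exactly the isomorphisms mod $0$. They are dense: given $h$ and $\mathcal P$ as above, replace $h$ on each $h^{-1}A$ by an isomorphism onto $A$. Such an isomorphism exists because both are nonatomic standard spaces of the same mass. ∎

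**Proof of Theorem 2:**
Clearly (a) implies (b).

*(b) implies (c).* Suppose that (5) holds. A set is determined by the singletons disjoint from it, so $f$ and $g$ are injective. With $\lambda$ from Lemma 2, the measure $\mu=\frac12(\lambda f^{-1}+\lambda g^{-1})$ is therefore nonatomic. The preimage of $E_r^\circ$ under $f\times g$ is a countable union of rectangles in $D$, and so is $\lambda^2$-null. Hence
$$\delta(E_r)=\mu^2(E_r\setminus E_r^\circ)\ge\tfrac14\lambda^2(D)>0.$$
By parts 3 and 2 of Theorem 1, (b) fails.

*(c) implies (a).* Suppose that (a) fails. By Theorem 1, there are $\mu$ and $r$ such that, with $F=E_r$, the set $K=F\setminus F^\circ$ has positive measure. Regard words in $\{0,1\}^k$ as subsets of $\{1,\dots,k\}$. We construct open sets $U_s,V_t$ for $s,t\in\{0,1\}^k$, starting from $X$ at level $k=0$, with the following properties.

(i) For $k\ge1$, each set has diameter at most $2^{-k}$, and its closure lies in the set indexed by its parent word.

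(ii) If $s\cap t\ne\emptyset$, then $U_s\times V_t$ is disjoint from $F$.

(iii) The following set has positive product measure:
$$Y_k=\Big\{(x,y)\in\prod_sU_s\times\prod_tV_t:\ (x_s,y_t)\in K\text{ whenever }s\cap t=\emptyset\Big\}.$$

These hold for $k=0$. Assume that they hold at level $k$. By the Cauchy–Schwarz inequality, the triples $(x,x',y)$ with $(x,y),(x',y)\in Y_k$ have positive measure. By the same inequality, so do the quadruples $(x,x',y,y')$ with
$$(x,y),\ (x',y),\ (x,y'),\ (x',y')\in Y_k.$$
Relabel $x_s,x'_s,y_t,y'_t$ as $x_{s0},x_{s1},y_{t0},y_{t1}$. The set of quadruples is then defined by the conditions $x_{sa}\in U_s$, $y_{tb}\in V_t$, and $(x_{sa},y_{tb})\in K$ whenever $s\cap t=\emptyset$, for $a,b\in\{0,1\}$.

Apply Lemma 4 successively to the pairs $(x_{s1},y_{t1})$ with $s\cap t=\emptyset$. Using also (ii), we obtain a set $Y'$ of positive measure on which, for all $\sigma,\tau\in\{0,1\}^{k+1}$,
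$$(x_\sigma,y_\tau)\in K\ \text{ if }\sigma\cap\tau=\emptyset,\qquad(x_\sigma,y_\tau)\notin F\ \text{ otherwise}.$$
Since $F$ is closed, each point of $Y'$ lies in an open box $\prod U_\sigma\times\prod V_\tau$ that satisfies (i) and (ii) at level $k+1$. Countably many of these boxes cover $Y'$. One of them therefore meets $Y'$ in positive measure, and so satisfies (iii). This completes the induction.

For $s,t\in\mathcal C$, let $f(s)$ and $g(t)$ be the unique points of $\bigcap_kU_{s|k}$ and $\bigcap_kV_{t|k}$. By (i) and completeness, these maps are well defined and continuous. If $s\cap t\ne\emptyset$, then $(f(s),g(t))\notin F$ by (ii). If $s\cap t=\emptyset$, then every $U_{s|k}\times V_{t|k}$ meets $F$ by (iii), so $(f(s),g(t))\in F$ because $F$ is closed. This is (5). ∎

# 4 Appendix

**Proof of Lemma 5:**
Put $\nu=\nu_1\times\dots\times\nu_n$ and fix $\theta>0$. Choose a finite union of rectangles $W\subset F^\circ$ with $(\nu_i\times\nu_j)(F^\circ\setminus W)<\theta$ for all $i<j$. The sides of these rectangles generate a finite partition of $X$. Each product of two cells lies in $W$ or is disjoint from it.

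Let $q=Q_1\times\dots\times Q_n$ be a product of cells with $\nu(q)>0$. Define
$$\lambda_i=\nu_i(\cdot\,|Q_i),\qquad\lambda_q=\lambda_1\times\dots\times\lambda_n=\nu(\cdot\,|q),$$
$$P(q)=\{(i,j):i<j,\ (Q_i\times Q_j)\cap W=\emptyset\},$$
$$b(q)=\lambda_q\{(x_i,x_j)\in F^\circ\text{ for some }(i,j)\in P(q)\}.$$
The choice of $W$ gives
$$\sum_q\nu(q)b(q)\le n^2\theta.\tag{10}$$

Fix $q$, and consider the open set
$$O=\{x\in X^n:(x_i,x_j)\notin F\text{ for all }(i,j)\in P(q)\}.$$
Call a measure on $X^n$ *admissible* if it is concentrated on $O$ and its $i$th marginal is at most $\lambda_i$ for every $i$.

There is an admissible $\sigma$ to which no nonzero measure can be added without losing admissibility. To obtain it, start from zero and at each step add a measure whose mass is at least half the supremum of the masses that could be added. The total mass is at most $1$, so these suprema tend to zero. The sum $\sigma$ is admissible. Any measure that can be added to $\sigma$ could have been added at every step, and so is zero.

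Put $t=1-\sigma(X^n)$. If $\sigma_i$ is the $i$th marginal of $\sigma$, write $\lambda_i-\sigma_i=u_i\lambda_i$. Then $0\le u_i\le1$ and $\int u_i\,d\lambda_i=t$. We claim that
$$t^n\le b(q).\tag{11}$$

Suppose not, and let $D_i=A_i\cap Q_i\cap\{u_i>0\}$. Then $\lambda_q(\prod D_i)\ge t^n>b(q)$. So the points of $\prod D_i$ with $(x_i,x_j)\notin F^\circ$ for all $(i,j)\in P(q)$ have positive $\lambda_q$-measure, and hence positive $\mu^n$-measure. Applying Lemma 4 to each pair in $P(q)$ gives $\mu^n(O\cap\prod D_i)>0$.

Since $O$ is a countable union of open boxes, there are Borel sets $B_i\subset D_i$ of positive $\mu$-measure with $\prod B_i\subset O$. On $A_i\cap Q_i$ the measure $\lambda_i$ is a positive multiple of $\mu$. Thus each $u_i1_{B_i}\lambda_i$ is nonzero and has mass at most $1$. The product of these measures is nonzero, is concentrated on $O$, and has $i$th marginal at most $u_i\lambda_i$. It can therefore be added to $\sigma$. This contradiction proves (11).

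Now set
$$\pi_q=\sigma+t^{1-n}\,(u_1\lambda_1)\times\dots\times(u_n\lambda_n),$$
omitting the second term if $t=0$. This probability measure has marginals $\lambda_i$, and $\pi_q(X^n\setminus O)\le t\le b(q)^{1/n}$.

The measure $\pi=\sum_q\nu(q)\pi_q$ has the same marginals as $\sum_q\nu(q)\lambda_q=\nu$. For $i<j$, Jensen's inequality and (10) give
$$\pi\{(x_i,x_j)\in F\}\le\sum_{q:(i,j)\notin P(q)}\nu(q)+\sum_q\nu(q)b(q)^{1/n}\le(\nu_i\times\nu_j)(W)+(n^2\theta)^{1/n}.$$
Since $W\subset F^\circ$, the choice $\theta=\eta^n/n^2$ proves the lemma. ∎
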